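# COMPARISON INEQUALITIES FOR GENERAL MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

Real observables of any Markov chain with an $\mathcal L_2$-spectral gap can be coupled with independent random variables so that the whole trajectory stays below an explicit moving maximum. From this coupling we deduce that one reversible chain, the Brown–Resnick particle system, is the worst case for every convex function of the sum and every choice of marginal tails, up to universal constants in the scale and the gap. The León–Perron chain does not have this property. We also give a Bernstein inequality for integrable functions whose order is optimal for every tail.

## 1. Introduction

Most concentration inequalities for a centered sum $S$ come from an estimate of $\mathbb E\Phi(S)$ with $\Phi$ convex. Exponentials give the inequalities of Hoeffding, Bennett and Bernstein, and powers give Rosenthal's. A single comparison can deliver all such estimates. Write $S\preceq S'$ if

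$$\mathbb E\Phi(S)\le \mathbb E\Phi(S')\quad\text{for every convex }\Phi:\mathbb R\to\mathbb R. \tag{1.1}$$

Now let $S=\sum_{i=1}^n f_i(X_i)$, where $\{X_i\}$ is a stationary Markov chain with invariant law $\pi$ and spectral gap $1-\lambda$. Lezaud (1998) and Paulin (2015) bounded the exponential moments of $S$ by perturbation theory. León and Perron (2004) compared the transition operator with that of the chain which stays put with probability $\lambda$ and otherwise resamples from $\pi$. Fan, Jiang and Sun (2018) and Jiang, Sun and Fan (2018) used this comparison on general state spaces to obtain Hoeffding and Bernstein inequalities with optimal variance proxies. Shorter proofs and weaker notions of gap appear in Huang and Li (2024), Kachaiev (2026) and Zhu (2026). For unbounded functions, Naor, Rao and Regev (2020) proved moment inequalities.

Each of these results estimates a particular functional. To transfer the theory of independent variables as a whole, one normally uses regeneration or coupling, as in Adamczak (2008) and Rio (2017). A spectral gap supplies neither regeneration nor mixing in total variation: for a countable product of two-state chains, all transition laws can be singular with respect to $\pi$.

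This leaves two questions. Does the gap alone permit a comparison with independent variables? Is there a worst chain once the marginal laws are prescribed? We answer both affirmatively, up to universal constants.

Throughout, $c$ and $C$ are positive universal constants, and $U,U_1,U_2,\dots$ are independent and uniform on $(0,1)$. Given $\lambda\in(0,1)$, put

$$L=\Big\lceil \frac{54}{\log(1/\lambda)}\Big\rceil,\qquad \delta=\frac{L\log(1/\lambda)}{27}\ge2,\qquad m=\lceil n/L\rceil. \tag{1.2}$$

Thus $L$ is of order $1/(1-\lambda)$. Time $i$ belongs to block $b(i)=\lceil i/L\rceil$, and $B_b$ is the set of times in block $b$. Define

$$M_b=\min_{1\le j\le m}e^{\delta|b-j|}U_j. \tag{1.3}$$

The first theorem is a coupling of whole trajectories. One should think of $v_i(X_i)$ as the $p$-value of the $i$th observation.

**THEOREM 1.1.** *Let $\{X_i\}$ be a stationary Markov chain with spectral gap at least $1-\lambda$. Let $v_i\ge0$ satisfy $\pi(v_i\le u)\le u$ for all $u>0$. Then $\{X_i\}$ and $\{U_j\}$ can be coupled so that, almost surely,*

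$$v_i(X_i)\ge \frac cL\,M_{b(i)}\qquad\text{for all }1\le i\le n. \tag{1.4}$$

An *envelope* is a nonincreasing, right-continuous function $Q:(0,\infty)\to[0,\infty)$ that vanishes on $[1,\infty)$. We say that $f$ has envelope $Q$ if $\pi(|f|>x)\le\mathbb P(Q(U)>x)$ for all $x\ge0$. The upper quantile function of $|f|$ is one choice.

If $f_i$ has envelope $Q_i$, then after independent randomization $|f_i(X_i)|\le Q_i(v_i)$ with $v_i$ uniform. Theorem 1.1 therefore gives

$$|f_i(X_i)|\le \max_{j}Q_i\big(cL^{-1}e^{\delta|b(i)-j|}U_j\big)\qquad\text{for all }i.$$

This bounds, in distribution, every increasing function of $(|f_i(X_i)|)_{i\le n}$. Examples include order statistics, scan statistics, lattice norms and polynomials with nonnegative coefficients. The hitting bound of Ajtai, Komlós and Szemerédi (1987) for expander walks concerns one such function, a product of indicators.

Centered sums also involve cancellation, and for them we use two comparison variables. The first is a sum of independent terms. With independent random signs $s_j$, let

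$$T=\sum_{j=1}^m s_jJ_j(U_j),\qquad J_j(u)=\sum_{i=1}^nQ_i\big(e^{\delta|b(i)-j|}u\big). \tag{1.5}$$

For the second, place particles on $(0,\infty)$ according to a unit Poisson process. At each step, multiply each position by an independent factor $e^{\xi}$ with $\xi\sim N(\sigma^2/2,\sigma^2)$. This is the system of Brown and Resnick (1977). We call it the *Brown–Resnick chain with parameter* $e^{-\sigma^2/8}$. Let $\widehat V_i$ be its smallest particle at time $i$, let $\widehat V'$ be an independent copy of $\widehat V$, and set

$$\widehat S=\sum_{i=1}^n\big[Q_i(2\widehat V_i)-Q_i(2\widehat V_i')\big]. \tag{1.6}$$

**THEOREM 1.2.** *Let $\{X_i\}$ be a stationary Markov chain with spectral gap at least $1-\lambda$. Let $f_i$ have an integrable envelope $Q_i$ and satisfy $\pi(f_i)=0$. Define $\widehat S$ with parameter $\lambda^{1/216}$. Then*

$$\sum_{i=1}^nf_i(X_i)\preceq CT\qquad\text{and}\qquad \sum_{i=1}^nf_i(X_i)\preceq C\widehat S. \tag{1.7}$$

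*Moreover, $\widehat S$ is itself a sum of centered functions with envelopes $Q_i$ along a stationary reversible chain with spectral gap at least $(1-\lambda)/216$.*

These theorems add to earlier work in three ways.

First, the comparison does not depend on a choice of functional or on a moment assumption beyond integrability. Every convex-moment inequality for independent symmetric variables can be applied to $T$. As $\lambda\to0$, $T$ reduces to $\sum_i s_iQ_i(U_i)$.

Second, the worst chain is universal. It does not depend on $n$, on $\Phi$, or on the envelopes, which may vary arbitrarily with time. Lemma 3.5 shows that it also realizes the profile $M_{b(i)}$ in (1.4). The extra factor $1/L$ there is forced by independent sequences.

Third, for a time-independent envelope the worst case can be evaluated. For $0<\epsilon\le1$, let $\|Z\|_{(\epsilon)}$ be the average of the upper quantile function of $|Z|$ over $(0,\epsilon)$. In particular, $|Z|\le\|Z\|_{(\epsilon)}$ with probability at least $1-\epsilon$.

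**COROLLARY 1.3.** *Let $0<\gamma\le1/2$, $N=\gamma n$ and $r=\log(e/\epsilon)\le N$. For every integrable envelope $Q$,*

$$\sup\Big\|\sum_{i=1}^nf(X_i)\Big\|_{(\epsilon)}\asymp\frac1\gamma\left[\Big(Nr\int_{1/N}^1Q(u)^2\,du\Big)^{1/2}+\int_0^{1/N}\frac{Q(u)}{u+\epsilon/N}\,du\right], \tag{1.8}$$

*with universal constants. The supremum is over stationary chains with gap at least $\gamma$ and centered $f$ with envelope $Q$. The lower bound is achieved by a reversible chain.*

For bounded $Q$, the two terms are at most constant multiples of the two terms in Bernstein's inequality. For $Q(u)=\log(1/u)$, the last integral has order $r(r+\log N)$.

The new extremal chain is needed even for bounded functions.

**PROPOSITION 1.4.** *For any $\lambda'\in[0,1)$ and $A>0$, there are a reversible chain with gap at least $1/2$, a bounded centered $f$, and an $n$ for which*

$$\sum_{i\le n} f(X_i)\preceq A\sum_{i\le n} f(X_i')$$

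*fails. Here $\{X_i'\}$ is the stationary León–Perron chain with the same invariant law and holding probability $\lambda'$.*

Our constants are large and have not been optimized. In particular, we do not recover the exact variance proxy of Jiang, Sun and Fan (2018), whose inequality is an ingredient of Theorem 1.2. Table 1 compares the scope of the results.

TABLE 1. *Results under an $\mathcal L_2$-spectral gap*

| reference | observables | functionals | compared with |
|---|---|---|---|
| Fan et al. (2018) | bounded | exponential of the sum | León–Perron operator |
| Jiang et al. (2018) | bounded, given variance | exponential of the sum | León–Perron operator |
| Naor et al. (2020) | finite $q$th moment | $q$th power of the sum | none |
| Theorem 1.1 | arbitrary | increasing functions of the path | independent variables |
| Theorem 1.2 | integrable | convex functions of the sum | independent sum, Brown–Resnick chain |

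Section 2 collects the tools. Section 3 proves the two theorems, and Section 4 proves the corollary and the proposition.

## 2. Preliminaries

State spaces are standard Borel, and all functions are measurable.

### 2.1. Stochastic orders

We use the following standard facts; see Strassen (1965) and Shaked and Shanthikumar (2007). The dual formula

$$\|Z\|_{(\epsilon)}=\max\{\mathbb E[|Z|D]:0\le D\le1/\epsilon,\ \mathbb ED=1\} \tag{2.1}$$

holds, with a maximizer that is an increasing function of $|Z|$. This is a norm, and conditional expectations contract it. It lies between $\mathbb E|Z|$ and $\mathbb E|Z|/\epsilon$. For $\epsilon'\le\epsilon$, we have $\|Z\|_{(\epsilon')}\le(\epsilon/\epsilon')\|Z\|_{(\epsilon)}$.

For integrable $Z$ and $Z'$, three statements are equivalent:

- $\|Z\|_{(\epsilon)}\le\|Z'\|_{(\epsilon)}$ for all $\epsilon$.
- $\mathbb E(|Z|-x)_+\le\mathbb E(|Z'|-x)_+$ for all $x\ge0$.
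- In some coupling, $|Z|\le\mathbb E\big[\,|Z'|\;\big|\;|Z|\,\big]$.

If they hold, $Z$ is centered and $Z'$ is symmetric, then $Z\preceq2Z'$. Indeed, for $x\ge0$,

$$\mathbb E(\pm Z-x)_+\le2\mathbb E(Z'-x)_+\le\mathbb E(2Z'-x)_+ .$$

Coordinatewise stochastic domination on $\mathbb R^m$ is closed under weak limits and is equivalent to the existence of an ordered coupling. The *contraction principle* states that $\sum s_jx_j\preceq\sum s_jy_j$ whenever $0\le x_j\le y_j$ are independent of the signs.

Increasing functions of a Poisson process are nonnegatively correlated, by the Harris–FKG inequality (Last and Penrose, 2017, Chapter 20). Hence any finite family of them is associated. If $G_1,\dots,G_m$ are associated, nonnegative and integrable, and $G_b^*$ are independent variables with the same marginals, then

$$\sum_bG_b^*\preceq\sum_bG_b \tag{2.2}$$

(Denuit, Dhaene and Ribas, 2001).

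### 2.2. Spectral gap and Bernstein's inequality

Let $P$ be the transition operator on $\mathcal L_2(\pi)$, and let $\Pi$ be the projection onto constants.

**DEFINITION 2.1.** *The chain has spectral gap at least $1-\lambda$ if $|||P-\Pi|||_\pi\le\lambda$.*

Adjoining an independent uniform variable to each state preserves this bound. The blocks $(X_i)_{i\in B_b}$, with $b$ of a fixed parity, form a stationary chain with gap at least $1-\lambda^L$. To see this, condition on the facing endpoints of two consecutive such blocks.

**LEMMA 2.1** (from Theorem 1.1 of Jiang, Sun and Fan, 2018). *Suppose the gap is at least $\gamma$, $|f_i|\le\tau$ and $\pi(f_i)=0$. Put $S=\sum_if_i(X_i)$ and $\Sigma^2=\sum_i\pi(f_i^2)$. Then $\log\mathbb Ee^{tS}\le3\Sigma^2t^2/\gamma$ for $|t|\le\gamma/(10\tau)$.*

By (2.1) and Jensen's inequality, $e^{t\|Z\|_{(\epsilon)}}-1\le\mathbb E(e^{t|Z|}-1)/\epsilon$ for $t>0$. Optimizing over $t$, with $r=\log(e/\epsilon)$, gives

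$$\|S\|_{(\epsilon)}\le C\big(\Sigma\sqrt{r/\gamma}+\tau r/\gamma\big). \tag{2.3}$$

Next let $K=\sum_{i\le n}\mathbb I(X_i\in A)$, where $\pi(A)\le u$ and $\gamma nu\le2$. Lemma 2.1 gives $\mathbb Ee^{\gamma K/10}\le e^{0.13\gamma nu}\le1+\gamma nu$. Hence

$$\|K\|_{(\epsilon)}\le\frac{10}\gamma\log\Big(1+\frac{\gamma nu}\epsilon\Big). \tag{2.4}$$

### 2.3. Boolean cumulants

For bounded random variables $g_1,\dots,g_m$, put $D(a,b)=\mathbb E\prod_{i=a}^bg_i$, with empty products equal to one. The Boolean cumulants $\kappa(a,b)$ are defined recursively by

$$D(a,b)=\sum_{\mathcal I}\prod_{[a',b']\in\mathcal I}\kappa(a',b'), \tag{2.5}$$

where $\mathcal I$ ranges over the partitions of $[a,b]$ into integer intervals. Their use for Markov chains goes back to Statulevičius; see Saulis and Statulevičius (1991) and Van Werde and Sanders (2023).

Suppose $g_b$ is a function of the $b$th block of a stationary chain, extended to time $0$. Define $K_b\varphi=\mathbb E[g_b\varphi(X_{bL})\mid X_{(b-1)L}]$. Then $D(a,b)=\langle1,K_a\cdots K_b1\rangle_\pi$. Inserting $I=\Pi+(I-\Pi)$ between the factors shows that

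$$\kappa(a,b)=\langle1,K_a(I-\Pi)K_{a+1}\cdots(I-\Pi)K_b1\rangle_\pi. \tag{2.6}$$

### 2.4. The Brown–Resnick chain

One particle has transition density

$$p(u,v)=\frac{e^{-\sigma^2/8}}{\sigma\sqrt{2\pi uv}}\exp\Big(-\frac{\log^2(v/u)}{2\sigma^2}\Big).$$

This is symmetric, so Lebesgue measure is reversible for it. The particle paths $(u_i)$ form a Poisson process. Under its intensity, for any fixed time $j$, the position $u_j$ has Lebesgue distribution. Independently of $u_j$, the sequences $\log(u_{j\pm k}/u_j)$ are two independent copies of a random walk $W(k)$ with $N(\sigma^2/2,\sigma^2)$ steps.

In particular, the configuration chain is stationary and reversible, and $\widehat V_i$ is standard exponential. By superposition, for an integer $k\ge1$ the process $\widehat V/k$ has the law of the minimum of $k$ independent copies of $\widehat V$.

**LEMMA 2.2.** *The configuration chain has spectral gap at least $1-e^{-\sigma^2/8}$. So does a pair of independent copies.*

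PROOF. Minkowski's inequality gives $\|pg\|_2\le\mathbb Ee^{-\xi/2}\|g\|_2=e^{-\sigma^2/8}\|g\|_2$ in $\mathcal L_2(du)$. For bounded integrable $g$, let $\mathcal E(g)=e^{-\int g}\prod_u(1+g(u))$, where the product is over the particles. The transition operator maps $\mathcal E(g)$ to $\mathcal E(pg)$.

These functions span a dense subspace, and the $k$th Wiener–Itô kernel of $\mathcal E(g)$ is $g^{\otimes k}/k!$ (Last and Penrose, 2017, Chapter 18). So the operator acts as $p^{\otimes k}$ on the $k$th chaos, which proves the first claim. The second follows by taking a tensor product. □

## 3. Proof of Theorems 1.1 and 1.2

### 3.1. Exploring the trajectory from the top

We reveal the large values of a sequence in decreasing order, using questions whose answers are sometimes falsely positive. Adding such noise to obtain domination is an idea of Liggett, Schonmann and Stacey (1997). Here the noise is adapted to both height and distance, so that only a constant is lost in the marginal tail at every height.

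**LEMMA 3.1.** *Let $\beta\ge4$, and let $H_1,\dots,H_m$ be bounded random variables with values in $\{0,1,\dots\}$. Assume the following. Whenever $w_i\ge0$, $\ell_i\in\{1,2,\dots,\infty\}$, and $g_i$ is a function of $H_i$ with*

$$0\le g_i\le e^{w_i},\qquad g_i=1\ \text{on}\ \{H_i<\ell_i\}, \tag{3.1}$$

*the Boolean cumulants satisfy*

$$|\kappa(a,b)-\mathbb I(a=b)|\le\frac1{12}\exp\Big(\sum_{i=a}^bw_i-\frac{\ell_a+\ell_b}2-13\beta(b-a)\Big). \tag{3.2}$$

*Then there is a coupling with independent variables $G_s\ge0$ such that $\mathbb P(G_s>x)\le7e^{-x}$ and*

$$H_i\le\max_{1\le s\le m}\,(G_s-\beta|i-s|)\qquad\text{for all }i. \tag{3.3}$$

We first describe the exploration. Let $h^*$ be an integer upper bound for all the $H_i$. Go through the levels $h=h^*,\dots,1$, and at each level go through the sites $i=1,\dots,m$.

Some sites become *accepted*. An accepted site $j$ has a level $h_j$ and a weight $w_j$. It is either a *root* or a *child* of a site accepted earlier. The open real interval between a child and its parent is a *bridge*. The pair $(i,h)$ is treated as follows.

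1. Skip it if $i$ lies in a bridge, or if $h\le h_j-\beta|i-j|$ for some accepted $j$. In particular, a site already accepted is skipped.
2. Otherwise, query it. Let $k$ be the distance from $i$ to the nearest accepted site, with $k=\infty$ if there is none, and put $w=\min(h,2\beta k)$. If $H_i\ge h$, the answer is *yes*. If $H_i<h$, a fresh coin gives *yes* with probability $e^{-w}$ and *no* otherwise.
3. After a yes, accept $i$ with $h_i=h$ and $w_i=w$. If $2\beta k\le h$, it is a child of the nearest accepted site, with ties broken to the left. Otherwise it is a root.

A *transcript* is an initial sequence of answers. It determines which queries have been made and which comes next. Given a transcript, put $w_i=0$ at sites not accepted. Let $\ell_i$ be the lowest level at which $i$ has been queried, or $\infty$ if it has not been queried.

**LEMMA 3.2.** *For every transcript and all $a\le b$,*

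$$\sum_{i=a}^bw_i\le\frac{\ell_a+\ell_b}2+12\beta(b-a).$$

PROOF. For every accepted $j$ and every $i$,

$$\ell_i\ge h_j-\beta|i-j|. \tag{3.4}$$

Indeed, queries up to the acceptance of $j$ have level at least $h_j$, and later queries obey rule 1.

Put $d=b-a$. We may assume that $[a,b]$ contains an accepted site, and we let $j^*$ be the first one accepted. Averaging (3.4) over $i=a$ and $i=b$ gives

$$w_{j^*}\le h_{j^*}\le(\ell_a+\ell_b)/2+\beta d/2.$$

Every other accepted site in $[a,b]$ had $k\le d$ when it was accepted. We bound their weights in two groups.

*Children.* Bridges are pairwise disjoint. A new bridge contains no site accepted earlier, so if it met an older bridge it would be contained in it. The new child would then lie in the older bridge and would have been skipped. The bridges of the children under consideration lie in $[a-d,b+d]$, and each weight is $2\beta$ times the length of its bridge. These weights total at most $6\beta d$.

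*Roots.* Suppose root $j'$ is accepted after root $j$. Rule 3 gives $h_{j'}<2\beta|j-j'|$, and (3.4) then gives $h_j<3\beta|j-j'|$. Hence the intervals $[j,j+h_j/(3\beta))$, indexed by the roots, are disjoint. The roots under consideration have $w_j=h_j<2\beta d$, so their intervals lie in $[a,b+2d/3]$. These weights total at most $5\beta d$.

Adding the three bounds proves the lemma. □

**LEMMA 3.3.** *Under the assumption of Lemma 3.1, given any transcript of positive probability, the next query is answered yes with probability at most $2e^{-w}$.*

PROOF. Given $H$, a no at $(i,h)$ has likelihood $(1-e^{-w})\mathbb I(H_i<h)$. A yes has likelihood $e^{-w}[1+(e^w-1)\mathbb I(H_i\ge h)]$. Dropping the constant factors $1-e^{-w}$ and $e^{-w}$, the likelihood of a transcript is $\prod_ig_i$, with $g_i$ satisfying (3.1). By (3.2) and Lemma 3.2,

$$|\kappa(a,b)-\mathbb I(a=b)|\le\tfrac1{12}4^{-(b-a)}. \tag{3.5}$$

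We claim that $D(1,b)\ge D(1,b-1)/2>0$ for every $b$. By (2.5), $D(1,b)=\sum_{a\le b}D(1,a-1)\kappa(a,b)$. If the claim holds below $b$, then

$$\frac{D(1,b)}{D(1,b-1)}\ge1-\frac1{12}\sum_{d\ge0}2^d4^{-d}=\frac56 .$$

The claim follows by induction. Likewise $D(a,m)\ge D(a+1,m)/2>0$.

Let $i$ be the site of the next query. Grouping the partitions in (2.5) by the interval containing $i$ gives

$$D(1,m)=\sum_{a\le i\le b}D(1,a-1)\,\kappa(a,b)\,D(b+1,m).$$

Therefore

$$\left|\frac{D(1,m)}{D(1,i-1)D(i+1,m)}-1\right|\le\frac1{12}\sum_{a\le i\le b}2^{-(b-a)}\le\frac13 .$$

Now append a yes to the transcript, and call the resulting expectations $D'$. Only $g_i$ changes, and Lemma 3.2 applies to the longer transcript too. So $D'(1,m)$ satisfies the same estimate with the same denominator. The probability of a yes is $e^{-w}D'(1,m)/D(1,m)\le2e^{-w}$. □

PROOF OF LEMMA 3.1. Consider the integer words

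$$v=(s,h;k_1,d_1;\dots;k_q,d_q),\qquad 1\le s\le m,\quad h\ge1,\quad k_l\ne0,\quad 0\le d_l<\beta|k_l|.$$

Put $p(v)=2e^{-h}$ if $q=0$, and $p(v)=2e^{-2\beta|k_q|}$ otherwise.

We label each query $(i,h)$ by a word. If a yes would create a root, the label is $(i,h)$. If it would create a child of $j$, the label is that of the query accepting $j$, followed by $(i-j,h_j-h)$. Rule 1 ensures that this is an admissible word. A label determines its site and level, so no label is used twice.

Attach independent uniform variables $\zeta_v$ to the words. Generate a transcript by answering yes to a query with label $v$ exactly when $\zeta_v$ is at most the conditional probability of a yes given the earlier answers. This transcript has the correct law. Then draw $H$ from its conditional law given the complete transcript.

Call a word *open* if $\zeta_{v'}\le p(v')$ for each of its prefixes $v'$, including itself. By Lemma 3.3, every accepted site has an open label. Define

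$$G_s=\sup\Big\{h+\beta\sum_l|k_l|:\ (s,h;k_1,d_1;\dots;k_q,d_q)\text{ is open}\Big\},$$

with $G_s=0$ if there is no such word. These variables depend on disjoint sets of words, so they are independent.

For $x\ge0$, take a union bound and sum over $h$ first:

$$\mathbb P(G_s>x)\le\frac{2e^{-x}}{1-e^{-1}}\sum_{q\ge0}\Big(4\sum_{k\ge1}(\beta k+1)e^{-\beta k}\Big)^q\le7e^{-x}.$$

The last step holds because the bracket is less than $1/2$ for $\beta\ge4$.

It remains to check (3.3), which is clear when $H_i=0$. If $H_i=h\ge1$, the pair $(i,h)$ was either skipped or accepted. For an accepted site $j$, let $s$ be the root from which it descends, and let $\Delta$ be the sum of the $|k_l|$ in its label. Then

$$h_j\le h_s\le G_s-\beta\Delta,\qquad |j-s|\le\Delta .$$

If $h\le h_j-\beta|i-j|$ for some accepted $j$, possibly $j=i$, then $h\le G_s-\beta|i-s|$. Otherwise $i$ lay in the bridge of a child $j$. In that case $h\le h_j$ and $|i-s|\le\Delta$, which gives the same conclusion. □

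### 3.2. From the spectral gap to the coupling

**LEMMA 3.4.** *Cut a stationary chain with gap at least $1-\lambda$ into blocks of some length $L$. For $b\le m$, let $V_b\ge0$ be a function of block $b$ with $\mathbb P(V_b\le u)\le u$ for all $u>0$. Suppose that either*

(i) *$L=1$, $\beta\ge4$, $\lambda\le e^{-13\beta}$ and $\eta=1/12$, or*

(ii) *$\lambda^L\le e^{-54}$, $\beta=4$ and $\eta=e^{-216}$.*

*Then, in some coupling,*

$$V_b\ge\frac\eta{7e}\min_{j\le m}e^{\beta|b-j|}U_j\qquad\text{for all }b\le m.$$

*In case (i) the constant $\eta/(7e)$ exceeds $1/230$.*

PROOF. Fix an integer $h^*\ge1$ and put $H_b=h^*\wedge\lfloor\log(\eta/V_b)\rfloor_+$. Then $\mathbb P(H_b\ge h)\le\eta e^{-h}$ for integers $h\ge1$. If $g_b$ satisfies (3.1), it follows that

$$\mathbb E|g_b-1|\le\eta e^{w_b-\ell_b},\qquad\|g_b-1\|_2\le\sqrt\eta\,e^{w_b-\ell_b/2}.$$

The first bound proves (3.2) when $a=b$. For $a<b$ we use (2.6), whose end factors satisfy

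$$\|(I-\Pi)K_a^*1\|_\pi\le\|g_a-1\|_2,\qquad\|(I-\Pi)K_b1\|_\pi\le\|g_b-1\|_2 .$$

In case (i), $(I-\Pi)K_i\varphi=(P-\Pi)(g_i\varphi)$. Each interior factor has norm at most $\lambda e^{w_i}$, and the last factor gains an extra $\lambda$. This proves (3.2).

In case (ii), let $\varphi$ and $\psi$ be centered functions of $X_{(i-1)L}$ and $X_{iL}$, each of unit norm. Let $A=\{H_i\ge1\}$, so that $\mathbb P(A)\le\eta$. Split $|\varphi|$ at the level $R=\eta^{-1/4}$. Using Cauchy–Schwarz below this level and the gap above it,

$$\mathbb E[|\varphi\psi|\mathbb I_A]\le R\sqrt\eta+\mathbb E\big[|\varphi|\mathbb I(|\varphi|>R)\big]\,\mathbb E|\psi|+\lambda^L\le2\eta^{1/4}+\lambda^L .$$

Since $|g_i-1|\le e^{w_i}\mathbb I_A$, we obtain

$$|||(I-\Pi)K_i(I-\Pi)|||_\pi\le e^{w_i}(2\eta^{1/4}+2\lambda^L)\le e^{w_i-52}.$$

There are $b-a-1$ interior factors, and $\eta e^{52}\le1/12$. So (3.2) holds in this case too.

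Lemma 3.1 now gives

$$V_b\vee\eta e^{-h^*}\ge\eta e^{-H_b-1}\ge\frac\eta{7e}\min_je^{\beta|b-j|}\,7e^{-G_j}.$$

The variables $7e^{-G_j}$ are independent, and each stochastically dominates a uniform variable. Replace them by uniform variables and let $h^*\to\infty$. □

PROOF OF THEOREM 1.1. Put $v_i=1$ for $i>n$, and let $V_b=L\min_{i\in B_b}v_i(X_i)$. A union bound gives $\mathbb P(V_b\le u)\le u$. If $L=1$, apply Lemma 3.4(i) with $\beta=2\delta$. If $L\ge2$, then $L\log(1/\lambda)<108$, so $\delta<4$, and we apply Lemma 3.4(ii). In both cases $\beta\ge\delta$, and (1.4) follows. □

### 3.3. Two lower bounds

In this subsection and the next, the Brown–Resnick parameter is $\lambda^{1/216}$. By (1.2), this means $\sigma^2L=\delta$ and $\sigma^2(L-1)\le2$. Put $f_i=0$ and $Q_i=0$ for $i>n$, and define

$$\bar Q_b=\sum_{i\in B_b}Q_i,\qquad T_0=\sum_{b=1}^ms_b\bar Q_b(U_b).$$

**LEMMA 3.5.** *There is a universal $C_0\ge1$ and a coupling in which $\widehat V_i\le C_0M_{b(i)}$ whenever $M_{b(i)}\le1/2$. Moreover, $T_0\preceq C\widehat S$.*

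PROOF. The walk $W(kL)/\sqrt\delta$ has Gaussian steps with variance one and mean at least $1/\sqrt2$. So it stays positive for all $k\ge1$ with probability at least some universal $p_0>0$. Since $e^{W(k)-\sigma^2k}$ is a martingale of mean one, it ever exceeds $2/p_0$ with probability at most $p_0/2$.

For $1\le j\le m$, say that a particle has *type* $j$ if

$$u_{kL}>u_{jL}\ \ (1\le k\le m,\ k\ne j),\qquad u_i\le\frac2{p_0}e^{\sigma^2|i-jL|}u_{jL}\ \ (1\le i\le mL).$$

The types are mutually exclusive. By Section 2.4, the positions $u_{jL}$ of the particles of type $j$ form a Poisson process with constant intensity $a_j\ge p_0^2/4$. These processes are independent.

Write the smallest such position as $E_j/a_j$. The $E_j$ are independent standard exponentials. For $i\in B_b$ we have $\sigma^2|i-jL|\le\delta|b-j|+2$, and so

$$\widehat V_i\le C\min_je^{\delta|b-j|}E_j .$$

Set $U_j=1-e^{-E_j}$. Since $E_j\le2U_j$ when $U_j\le1/2$, the first assertion follows.

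For the second, let $Y_b=\sum_{i\in B_b}Q_i(2\widehat V_i)$. On $\{U_b\le1/2\}$ we have $Y_b\ge\bar Q_b(2C_0U_b)$. Thus

$$\mathbb P(Y_b>x)\ge\mathbb P(\bar Q_b(U)>x)/(2C_0),\qquad x\ge0.$$

By Doob's inequality for the martingale $e^{-W(k)}$, the mean number of particles that visit $(0,1/2)$ during block $b$ is

$$\tfrac12\mathbb E\max_{0\le k<L}e^{-W(k)}\le e^{\sigma^2(L-1)/2}\le e .$$

Hence $\mathbb P(Y_b=0)\ge e^{-e}$.

Let $\xi_b$ be independent variables, each distributed as the difference of two independent copies of $Y_b$. They are symmetric, and $\mathbb P(|\xi_b|>x)\ge c\,\mathbb P(\bar Q_b(U)>x)$ for $x\ge0$. With independent Bernoulli($c$) variables $\chi_b$,

$$cT_0\preceq\sum_bs_b\chi_b\bar Q_b(U_b)\preceq\sum_b\xi_b\preceq\widehat S .$$

The three steps use Jensen's inequality, the contraction principle and (2.2). The last applies because each $Y_b$ is an increasing function of the Poisson process of paths. □

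The next lemma concerns independent variables only. It is in the spirit of Hitczenko and Montgomery-Smith (2001).

**LEMMA 3.6.** *For each $\epsilon\in(0,1]$ there is $\tau\ge0$ such that, with $r=\log(e/\epsilon)$,*

$$\Big(r\sum_b\int(\bar Q_b\wedge\tau)^2\Big)^{1/2}+\tau r+\sum_b\int\bar Q_b\,\mathbb I(\bar Q_b>\tau)\le C\|T_0\|_{(\epsilon)}. \tag{3.6}$$

PROOF. At the cost of a constant, we may assume $\epsilon=e^{-5\mu}$ with $\mu\ge6$. Then $r\le6\mu$. Write $\xi_b=s_b\bar Q_b(U_b)$. If $\sum_b\mathbb P(\xi_b\ne0)\le\mu$, take $\tau=0$. Otherwise choose $\tau>0$, by continuity, so that

$$\sum_b\mathbb E(|\xi_b|\wedge\tau)^2=\mu\tau^2 .$$

In both cases $\sum_b\mathbb P(|\xi_b|>\tau)\le\mu$.

The event $A=\{\xi_b\ge-\tau\text{ for all }b\}$ has probability at least $e^{-\mu}\ge\epsilon$. By independence and symmetry,

$$\|T_0\|_{(\epsilon)}\ge\mathbb E[T_0\mid A]\ge\tfrac12\sum_b\mathbb E\big[|\xi_b|\mathbb I(|\xi_b|>\tau)\big].$$

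This bounds the last term in (3.6).

If $\tau>0$, put $T'=\sum_bs_b(|\xi_b|\wedge\tau)/\tau$. For $|y|\le1$ we have $\cosh y\ge1+y^2/2$ and $\cosh2y\le1+3y^2$. Hence $\mathbb Ee^{T'}\ge e^{\mu/4}$ and $\mathbb Ee^{2T'}\le e^{3\mu}$. The Paley–Zygmund inequality gives

$$\mathbb P(T'\ge\mu/8)\ge\tfrac14e^{-3\mu}\ge\epsilon .$$

By contraction, $\tau\mu\le8\|T_0\|_{(\epsilon)}$. This bounds the first two terms. □

### 3.4. Proof of Theorem 1.2

Write $S=\sum_if_i(X_i)$. By Section 2.1, (1.7) follows once we compare the norms $\|\cdot\|_{(\epsilon)}$ for every $\epsilon$. Fix $\epsilon$, omit it from the notation, and take $\tau$ from Lemma 3.6.

Write $\{\bar Q_b>\tau\}=(0,u_b)$. For $i\in B_b$, put $R_i=(Q_i-Q_i(u_b))_+$, with $R_i=0$ if $u_b=0$. Both $R_i$ and $Q_i-R_i$ are nonincreasing. The sum $\bar R_b=\sum_{i\in B_b}R_i$ lies between $(\bar Q_b-\tau)_+$ and $\bar Q_b\mathbb I(\bar Q_b>\tau)$. By (3.6),

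$$\sum_b\int\bar R_b\le C\|T_0\|. \tag{3.7}$$

Set $Z=\sum_b\bar R_b(M_b/230)$. We prove three estimates:

$$\|S\|\le C(\|T_0\|+\|Z\|), \tag{3.8}$$

$$\|T_0\|+\|Z\|\le C\|T\|, \tag{3.9}$$

$$\|T_0\|+\|Z\|\le C\|\widehat S\|. \tag{3.10}$$

*Proof of (3.8).* Let $F_b=\sum_{i\in B_b}f_i(X_i)$. By the triangle inequality it suffices to treat $b$ of one parity. For every $\epsilon'$,

$$\|F_b\|_{(\epsilon')}\le\sum_{i\in B_b}\|Q_i(U)\|_{(\epsilon')}=\|\bar Q_b(U)\|_{(\epsilon')}.$$

Adjoin an independent uniform variable to each block. By Section 2.1, there is then a uniform variable $V_b$, a function of the enlarged block, with $\mathbb E[\bar Q_b(V_b)\mid X]\ge|F_b|$. This conditional expectation depends only on block $b$. Define

$$\widetilde F_b=F_b\,\frac{\bar Q_b(V_b)}{\mathbb E[\bar Q_b(V_b)\mid X]},\qquad 0/0=0 .$$

Then $\mathbb E[\widetilde F_b\mid X]=F_b$ and $|\widetilde F_b|\le\bar Q_b(V_b)$. In particular, $\|\sum F_b\|\le\|\sum\widetilde F_b\|$.

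The enlarged blocks of the chosen parity form a stationary chain with gap at least $1-\lambda^L=1-e^{-27\delta}$. Clip each $\widetilde F_b$ to $[-\tau,\tau]$ and center it. By (2.3) and (3.6), the resulting sum has norm at most $C\|T_0\|$. The centered remainder has norm at most $2\|\sum\bar R_b(V_b)\|$.

Apply Lemma 3.4(i) to the chain of enlarged blocks, with $\beta=2\delta$. One step of that chain spans two blocks, so in some coupling $V_b\ge M_b/230$ for all $b$ of the chosen parity. Hence $\|\sum\bar R_b(V_b)\|\le\|Z\|$.

*Proof of (3.9).* Since $J_j\ge\bar Q_j$, contraction gives $\|T_0\|\le\|T\|$. Let

$$A_j(u)=\sum_b\bar R_b(e^{\delta|b-j|}u)\le J_j(u),$$

so that $Z\le\sum_jA_j(U_j/230)$. Multiplying $A_j(U_j/230)$ by an independent Bernoulli($1/230$) variable makes it stochastically smaller than $A_j(U_j)$. Jensen's inequality, symmetrization and contraction therefore give

$$\frac{\|Z\|}{230}\le\Big\|\sum_jA_j(U_j)\Big\|\le\sum_j\mathbb EA_j(U_j)+2\|T\| .$$

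The sum of expectations is at most $\sum_{k\in\mathbb Z}e^{-\delta|k|}\sum_b\int\bar R_b$. Now apply (3.7).

*Proof of (3.10).* Lemma 3.5 bounds $\|T_0\|$. Put

$$Y=\sum_iQ_i(2\widehat V_i),\qquad Y^\circ=\sum_iR_i(2\widehat V_i).$$

Both $Y^\circ$ and $Y-Y^\circ$ are increasing functions of the Poisson process. So is the maximizer $D$ in (2.1) for $Y^\circ$. The Harris–FKG inequality gives $\mathbb E[(Y-Y^\circ)D]\ge\mathbb E(Y-Y^\circ)$. Consequently, using (3.7),

$$\|Y^\circ\|\le\mathbb EY^\circ+\mathbb E[(Y-\mathbb EY)D]\le\sum_b\int\bar R_b+\|\widehat S\|\le C\|\widehat S\| .$$

Let $k=\lceil460C_0\rceil$. In the coupling of Lemma 3.5, treating the cases $M_b>1/2$ and $M_b\le1/2$ separately gives

$$Z\le\sum_b\bar R_b(1/460)+\sum_iR_i(2\widehat V_i/k).$$

The first sum is at most $460\sum_b\int\bar R_b$. By Section 2.4, the second is stochastically bounded by a sum of $k$ copies of $Y^\circ$. This proves (3.10), and hence (1.7).

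Finally, the $i$th summand in (1.6) is symmetric. Its absolute value exceeds $x\ge0$ with probability at most $2\mathbb P(Q_i(2\widehat V_i)>x)\le\mathbb P(Q_i(U)>x)$. By Lemma 2.2, the pair of configurations has gap at least $1-\lambda^{1/216}\ge(1-\lambda)/216$. □

## 4. Proof of Corollary 1.3 and Proposition 1.4

PROOF OF COROLLARY 1.3. Denote the last integral in (1.8) by $I$. Since $r/2\le\log(1+1/\epsilon)\le r$,

$$rQ(1/N)\le2I. \tag{4.1}$$

The upper bound needs only Section 2.2. Clip $f$ at $a=Q(1/N)$. The clipped part has variance at most $a^2/N+\int_{1/N}^1Q^2$, so (2.3) and (4.1) control its centered sum.

For the excess, write $(|f|-a)_+=\int_a^\infty\mathbb I(|f|>x)\,dx$. For $x\ge a$, put $u(x)=\mathbb P(Q(U)>x)\le1/N$. By (2.4) and Fubini's theorem,

$$\Big\|\sum_i(|f(X_i)|-a)_+\Big\|_{(\epsilon)}\le\frac{10}\gamma\int_a^\infty\log\Big(1+\frac{Nu(x)}\epsilon\Big)dx\le\frac{10I}\gamma .$$

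Centering costs at most a factor of two.

For the lower bound, take $\widehat S$ with parameter $1-\gamma$ and $Q_i=Q$. This corresponds to $\lambda=(1-\gamma)^{216}$ in (1.2), for which $1/(6\gamma)\le L\le1/\gamma$ and $\delta\le8$. There are $m_0\ge\lfloor N\rfloor\ge N/2$ full blocks.

Put $t=\gamma\|\widehat S\|_{(\epsilon)}$, $\theta=\tau/L$ and $R=(Q-\theta)_+$, with $\tau$ from Lemma 3.6. By (3.6) and (3.10),

$$\Big(Nr\int(Q\wedge\theta)^2\Big)^{1/2}+\theta r+N\int Q\,\mathbb I(Q>\theta)+\Big\|\sum_{b\le m_0}R(M_b)\Big\|_{(\epsilon)}\le Ct. \tag{4.2}$$

Let $U_*=\min_{j\le m_0}U_j$. Moving away from the minimizing index shows that

$$\sum_{b\le m_0}R(M_b)\ge\sum_{0\le k\le m_0/2}R(e^{8k}U_*).$$

For $s\le1/2$, the $s$-quantile of $U_*$ is at most $2s/m_0$. Integrate over $s\in(0,\epsilon/2)$, and note that $x^{-1}\int_0^xR$ is nonincreasing in $x$. This gives

$$\sum_{0\le k\le m_0/2}\frac1{x_k}\int_0^{x_k}R\le Ct,\qquad x_k=3e^{8k}\epsilon/N .$$

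For $u\le1/N$, let $k\ge0$ be the first index with $x_k\ge u$. Then $x_k\le e^8(u+\epsilon/N)$. If $k\ge1$, then $r>8k-6\ge2k$, and so $k\le m_0/2$. Therefore

$$\int_0^{1/N}\frac{R(u)}{u+\epsilon/N}\,du\le Ct .$$

Adding $\theta r$ gives $I\le Ct$. Finally,

$$Nr\int_{1/N}^1Q^2\le Nr\int(Q\wedge\theta)^2+rQ(1/N)\cdot N\int Q\,\mathbb I(Q>\theta)\le Ct^2,$$

by (4.1) and (4.2). □

PROOF OF PROPOSITION 1.4. For a large even $K$, take

$$\gamma=1/2,\qquad N=K+1,\qquad n=2N,\qquad\epsilon=e^{-K},\qquad p=\epsilon/N .$$

For $u<1/N$, let $Q(u)=1/k$, where $k\ge1$ is the first integer with $u<pe^k$. Put $Q=0$ elsewhere. The last integral in (1.8) is at least $\frac12\log K$. Corollary 1.3 supplies a reversible chain and a centered $f$ with envelope $Q$ such that

$$\Big\|\sum_if(X_i)\Big\|_{(\epsilon)}\ge c\log K .$$

It suffices to show that $\|\sum_i|f(X_i')|\|_{(\epsilon)}$ is bounded in terms of $\lambda'$ alone. Since $\pi(f\ne0)\le1/N$, (2.4) shows that the terms with $|f|<2/K$ contribute at most

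$$\frac2K\cdot\frac{10}{1-\lambda'}\log(1+2e^K),$$

which is bounded in $K$.

For the other terms, put $g=|f|\mathbb I(|f|\ge2/K)$. Their sum is at most $\sum_{l\le n}\tau_lg(\xi_l)$, where the $\xi_l\sim\pi$ and the holding times $\tau_l$ are independent, and $\mathbb P(\tau_l>j)=(\lambda')^j$. Let $\nu$ count the indices $l\le n$ with $g(\xi_l)\ne0$. Choose an integer $x\ge1$ with $(\lambda')^x\le e^{-2}$. Then

$$\sum_{l\le n}\tau_lg(\xi_l)\le x+x\binom\nu2+\sum_{l\le n}(\tau_lg(\xi_l)-x)_+ .$$

Here $\mathbb E\binom\nu2\le(npe^{K/2})^2/2=2\epsilon$. The last sum has mean at most

$$np\sum_{k\ge1}e^k\,\mathbb E(\tau_1-kx)_+\le\frac{2\epsilon}{1-\lambda'} .$$

Since $\|Z\|_{(\epsilon)}\le\mathbb E|Z|/\epsilon$, the norm is bounded independently of $K$. Letting $K\to\infty$ completes the proof. □

## References

ADAMCZAK, R. (2008). A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. *Electronic Journal of Probability* **13** 1000–1034.

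AJTAI, M., KOMLÓS, J. and SZEMERÉDI, E. (1987). Deterministic simulation in LOGSPACE. In *Proceedings of the 19th ACM Symposium on Theory of Computing* 132–140.

BROWN, B. M. and RESNICK, S. I. (1977). Extreme values of independent stochastic processes. *Journal of Applied Probability* **14** 732–739.

DENUIT, M., DHAENE, J. and RIBAS, C. (2001). Does positive dependence between individual risks increase stop-loss premiums? *Insurance: Mathematics and Economics* **28** 305–308.

FAN, J., JIANG, B. and SUN, Q. (2018). Hoeffding's lemma for Markov chains and its applications to statistical learning. arXiv:1802.00211.

HITCZENKO, P. and MONTGOMERY-SMITH, S. (2001). Measuring the magnitude of sums of independent random variables. *Annals of Probability* **29** 447–466.

HUANG, D. and LI, X. (2024). Bernstein-type inequalities for Markov chains and Markov processes: a simple and robust proof. arXiv:2408.04930.

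JIANG, B., SUN, Q. and FAN, J. (2018). Bernstein's inequality for general Markov chains. arXiv:1805.10721.

KACHAIEV, O. (2026). A short operator proof of Hoeffding inequalities for Markov chains. arXiv:2609.23098.

LAST, G. and PENROSE, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

LEÓN, C. A. and PERRON, F. (2004). Optimal Hoeffding bounds for discrete reversible Markov chains. *Annals of Applied Probability* **14** 958–970.

LEZAUD, P. (1998). Chernoff-type bound for finite Markov chains. *Annals of Applied Probability* **8** 849–867.

LIGGETT, T. M., SCHONMANN, R. H. and STACEY, A. M. (1997). Domination by product measures. *Annals of Probability* **25** 71–95.

NAOR, A., RAO, S. and REGEV, O. (2020). Concentration of Markov chains with bounded moments. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **56** 2270–2280.

PAULIN, D. (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electronic Journal of Probability* **20**.

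RIO, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Springer.

SAULIS, L. and STATULEVIČIUS, V. A. (1991). *Limit Theorems for Large Deviations*. Kluwer.

SHAKED, M. and SHANTHIKUMAR, J. G. (2007). *Stochastic Orders*. Springer.

STRASSEN, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics* **36** 423–439.

VAN WERDE, A. and SANDERS, J. (2023). Sharp concentration for sums of matrices with Markovian dependence through universality. arXiv:2307.11632.

ZHU, J.-X. (2026). Bernstein-type inequalities for Markov processes via resolvent estimates. arXiv:2611.21444.
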